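# Extrapolation Worsens the Worst-Case Rate of the Spectral Proximal Method on Smooth Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Sun proposed two extrapolated proximal difference-of-convex algorithms whose implicit step uses alternating Barzilai–Borwein (BB) parameters, and proved convergence without a rate. We study their worst-case linear rates on smooth strongly convex objectives with condition number $\kappa$. We assume that the BB parameters are not truncated and that the safeguard constant is small. Without extrapolation, the asymptotic number of iterations per digit of accuracy is $\Theta(\kappa^{1/3})$. It is $\Theta(\kappa^{1/(2m+1)})$ if one short BB step follows every $m$ long ones, and bounded if all steps are long. With any fixed extrapolation cap in $(0,1)$, it lies between the orders $\kappa^{1/2}$ and $\kappa$ for both algorithms. For the restart variant with a cap above $1/2$, including the value $0.9$ used by Wu and Sun, it is $\Theta(\kappa)$. All lower bounds come from planar examples on which the line search accepts every unit step.

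**MSC codes.** 65K05, 90C25, 90C26, 90C60

## 1 Introduction

Consider the difference-of-convex (DC) problem
$$\min_x\ E(x)=f(x)+g_1(x)-g_2(x),\tag{1.1}$$
where $f$ is convex with $L$-Lipschitz gradient and $g_1,g_2$ are proper closed convex functions. To free the proximal parameter from the conservative value $1/L$, Wu and Sun [1] select it by the Barzilai–Borwein (BB) quotients [2]. Their algorithms pABBDCA$_{\rm er}$ and pABBDCA$_{\rm se}$ keep $f$ inside the proximal subproblem, alternate the long and short quotients as in [3], and add extrapolation with a restart or a safeguard. Both are shown to converge and are reported to be fast in practice, but no rate is given for either. We ask how good such a rate can be.

The question is already nontrivial when $g_1=g_2=0$ and $f$ is $\mu$-strongly convex. This case satisfies the regularity and Kurdyka–Łojasiewicz hypotheses of [1], so a lower bound for it limits any rate theorem under those hypotheses. Put $\kappa=L/\mu$. A proximal step with parameter $\alpha$ contracts the error by $(1+\mu\alpha)^{-1}$ [4]. BB parameters are at least $1/L$, so this gives $O(\kappa)$ iterations per digit without extrapolation. For the explicit BB gradient method on quadratics, the order $\kappa$ is exact, by Li and Sun [5] and the sharp result of Yang and Yuan [6]. We know of no earlier sharp rate for BB parameters in an implicit step.

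Extrapolated proximal iterations were analyzed by Güler [7], Alvarez [8], and Alvarez and Attouch [9], with proximal parameters that are given. In [1], the parameter is computed from the gradient at the extrapolated point. We show that this feedback can keep the parameter small forever. Our constructions borrow two ideas: building a worst-case function by interpolation [10, 11], and defeating a momentum method with a cycle [12, 13]. A cycle alone cannot pass the line search of [1] indefinitely, so we combine it with a slow descent in a second coordinate.

Let $\mathcal N$ be the worst-case asymptotic number of iterations needed to reduce the error by a factor $e$ (Definition 1). Assume $g_1=g_2=0$, untruncated BB parameters and a small safeguard constant (Assumption 1). Our results are the following.

- **Exact rates without extrapolation.** The alternating rule has $\mathcal N=\Theta(\kappa^{1/3})$. One short quotient after every $m$ long ones gives $\Theta(\kappa^{1/(2m+1)})$, and the long quotient alone gives $\mathcal N=1/\ln2$.
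- **A polynomial loss from any positive extrapolation cap.** For every fixed cap $\bar\beta\in(0,1)$, both algorithms of [1] have $\mathcal N=\Omega(\kappa^{1/2})$ and $\mathcal N=O(\kappa)$.
- **The exact rate of the restart variant.** For $\bar\beta\in(1/2,1)$, pABBDCA$_{\rm er}$ has $\mathcal N=\Theta(\kappa)$, the order obtained with the fixed parameter $1/L$. This remains true if only the long quotient is used.

Section 2 states the algorithms and the tools for our examples. Section 3 treats the method without extrapolation, Section 4 gives bounds for both extrapolated variants, and Section 5 proves the sharp lower bound for the restart variant. Section 6 concludes.

## 2 The Algorithmic Framework

### 2.1 Alternating BB parameters and extrapolation

Let $\mathcal F(\mu,L)$ denote the $\mu$-strongly convex functions with $L$-Lipschitz gradient on a Euclidean space. Put $\hat\beta_0=0$ and $\hat\beta_n=\min\{\frac{n-1}{n+2},\bar\beta\}$ for $n\ge1$.

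**Algorithm 1** ([1, Algorithms 2 and 3] with $g_2=0$). Fix $\rho,\omega\in(0,1)$, $0<\alpha_{\min}<\alpha_{\max}$ and $0<\eta<1/\alpha_{\max}$. Start from $x^{-1}=x^0\in\operatorname{dom}g_1$, $\alpha_0$ and $\beta_0=0$. Iteration $n$ has three steps.

1. Set $y^n=x^n+\beta_n(x^n-x^{n-1})$ and
$$u^n=\arg\min_x\Big\{f(x)+g_1(x)+\frac{\|x-y^n\|^2}{2\alpha_n}\Big\},\qquad d^n=u^n-x^n.$$
2. Set $x^{n+1}=x^n+\lambda_nd^n$, where $\lambda_n$ is the first of $1,\rho,\rho^2,\dots$ satisfying
$$E(x^n+\lambda_nd^n)\le E(x^n)-\eta\lambda_n\|d^n\|^2+\frac{\omega}{n+1}\|d^n\|^2.\tag{2.1}$$
3. Put $p^n=y^n-x^{n+1}$ and $q^n=\nabla f(y^n)-\nabla f(x^{n+1})$. Take for $\alpha_{n+1}$ one of the quotients
$$\frac{\|p^n\|^2}{\langle p^n,q^n\rangle}\ \ (\text{long}),\qquad \frac{\langle p^n,q^n\rangle}{\|q^n\|^2}\ \ (\text{short}),$$
truncated to $[\alpha_{\min},\alpha_{\max}]$. If $\langle p^n,q^n\rangle\le0$, take $\alpha_{\max}$.

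In pABBDCA$_{\rm er}$ one takes $\beta_n=\hat\beta_n$, and repeats the iteration with $\beta_n=0$ if step 2 needs more than $N_{\max}\ge1$ reductions. In pABBDCA$_{\rm se}$ one takes, for $n\ge1$,
$$\beta_n=\max\Big\{0,\min\Big\{\hat\beta_n,\ \frac{\alpha_n(2-\beta_{n-1})}{\alpha_{n-1}\lambda_{n-1}}-2c_0\alpha_n\Big\}\Big\}.\tag{2.2}$$
We also allow $\bar\beta=0$, for which the two variants coincide.

For an integer $m\ge1$, *rule* $R_m$ uses the short quotient when $n\equiv m\pmod{m+1}$ and the long one otherwise. Thus $R_1$ is the alternating rule of [1]. Rule $R_\infty$ always uses the long quotient.

**Assumption 1.** We have $f\in\mathcal F(\mu,L)$, $g_2=0$ and, unless stated otherwise, $g_1=0$. The parameters satisfy
$$\alpha_{\min}\le1/L\le\alpha_0\le1/\mu,\qquad \alpha_{\max}\ge2/\mu,\qquad 0<c_0\le(1-\bar\beta)\mu.$$

This assumption is in force throughout. It implies $\eta<\mu/2$. When $p^n\ne0$, both quotients lie in $[1/L,1/\mu]$, so they are not truncated. In all cases $\alpha_n\ge1/L$.

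**Definition 1.** Let $x^*$ minimize $E$, and for a run put $\varrho=\limsup_n\|x^n-x^*\|^{1/n}$. Then $\mathcal N$ is the supremum of $1/\ln(1/\varrho)$ over all dimensions and all $f,x^0,\alpha_0$ allowed by Assumption 1.

Orders of magnitude refer to $\kappa\to\infty$, with constants depending only on $\bar\beta$ and $m$.

### 2.2 Construction of worst-case functions

The first lemma reduces the design of a run to three conditions.

**Lemma 1.** *Let $F\in\mathcal F(\mu',L')$ with $L'/\mu'\le\kappa$. Given sequences $x^n$ and $\alpha_n>0$, define $y^n,p^n,q^n$ using $F$ and $\beta_n=\hat\beta_n$. Suppose that $\alpha_0\in\{\alpha_1,\alpha_2,\dots\}$ and that, for every $n\ge0$:*

- *(a) $\nabla F(x^{n+1})=p^n/\alpha_n\ne0$;*
- *(b) $\alpha_{n+1}$ equals the quotient selected by the rule;*
- *(c) $\langle p^n,x^n-x^{n+1}\rangle\ge0$.*

*Then $\{x^n\}$ is a run of* pABBDCA$_{\rm er}$ *on $f=(\mu/\mu')F\in\mathcal F(\mu,L)$, with $\lambda_n=1$ for all $n$. If $\alpha_n$ is constant, it is also a run of* pABBDCA$_{\rm se}$.

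*Proof.* Replacing $F$ by $f$ and $\alpha_n$ by $(\mu'/\mu)\alpha_n$ preserves (a)–(c), and the new parameters lie in $[1/L,1/\mu]$. By (a), $u^n=x^{n+1}$. By (c) and strong convexity, $f(x^n)-f(u^n)\ge\frac\mu2\|d^n\|^2$. So the unit step passes (2.1) and no restart occurs. For constant $\alpha_n$, the second entry of the minimum in (2.2) is at least $2-\bar\beta-2(1-\bar\beta)=\bar\beta$. Hence (2.2) gives $\beta_n=\hat\beta_n$. ∎

For any family of points $X_i$, vectors $G_i$ and values $\varphi_i$, put
$$D_{ij}=\varphi_i-\varphi_j-\langle G_j,X_i-X_j\rangle.$$
We use the following extension theorem [11, Theorem 2.4]; see [10] for finite families. If $D_{ij}\ge\|G_i-G_j\|^2/(2\ell)$ for all $i,j$, then some convex function on the whole space with $\ell$-Lipschitz gradient has value $\varphi_i$ and gradient $G_i$ at each $X_i$.

**Lemma 2.** *If $D_{ij}\ge\max\{\mu'\|X_i-X_j\|^2,\ \|G_i-G_j\|^2/\ell\}$ for all $i,j$, then a function in $\mathcal F(\mu',\ell+\mu')$ interpolates the data.*

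*Proof.* Subtract the values and gradients of $\frac{\mu'}2\|\cdot\|^2$. This leaves at least half of each $D_{ij}$. It does not increase $\|G_i-G_j\|$, because
$$\langle G_i-G_j,X_i-X_j\rangle=D_{ij}+D_{ji}\ge2\mu'\|X_i-X_j\|^2.$$
Apply the extension theorem and add the quadratic back. ∎

In the plane we use coordinates $(t,z)$, write $x^n=(t_n,z_n)$, and denote components of other vectors by subscripts. Let $D_h(X,X')=h(X)-h(X')-\langle\nabla h(X'),X-X'\rangle$. The next lemma lets us alter $z$-derivatives at well-separated points.

**Lemma 3.** *Let $h:\mathbb R^2\to\mathbb R$ have $\ell$-Lipschitz gradient, and let $h-\frac12(\mu't^2+kz^2)$ be convex, where $0<\mu'\le k$. Suppose that points $X_i$ and numbers $e_i$ satisfy*
$$8e_i^2\le k\min\{D_h(X_i,X_j),D_h(X_j,X_i)\}\qquad(j\ne i).\tag{2.3}$$
*Then some $F\in\mathcal F(\mu'/4,10\ell)$ has $\nabla F(X_i)=\nabla h(X_i)+(0,e_i)$ for all $i$. Moreover, if the $t$-coordinate of $X_i$ differs from all the others by at least $r$, then (2.3) holds for that $i$ whenever*
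$$|e_i|\le\tfrac14r\sqrt{\mu'k}.\tag{2.4}$$

*Proof.* Take $\varphi_i=h(X_i)$ and $G_i=\nabla h(X_i)+(0,e_i)$. Fix $i\ne j$, and write $D=D_h(X_i,X_j)$ and $X_i-X_j=(\Delta t,\Delta z)$. Then $2D\ge\mu'\Delta t^2+k\Delta z^2$, which shows that (2.4) implies (2.3). It also gives $|e_j\Delta z|\le D/2$. Hence
$$D_{ij}\ge D/2\ge\tfrac{\mu'}4\|X_i-X_j\|^2.$$
Smoothness and convexity give $\|\nabla h(X_i)-\nabla h(X_j)\|^2\le2\ell D$, and (2.3) gives $|e_i-e_j|^2\le\ell D/2$. Thus $\|G_i-G_j\|^2\le\frac92\ell D\le9\ell D_{ij}$, and Lemma 2 applies. ∎

In the examples with extrapolation, $t$ decreases slowly according to the following recursion.

**Lemma 4.** *Let $0\le\beta_n\le\bar\beta<1$ and $0<a_n\le A$. Suppose that*
$$(1+\varepsilon a_n)t_{n+1}=t_n+\beta_n(t_n-t_{n-1})\qquad(n\ge n_0),$$
*with $t_{n_0}>0$ and $0\le t_{n_0-1}-t_{n_0}\le A\varepsilon t_{n_0}$. If $\varepsilon>0$ is small in terms of $A$ and $\bar\beta$, then all $t_n$ are positive, and $V_n=(t_n-t_{n+1})/(\varepsilon t_{n+1})$ satisfies*
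$$a_n+\beta_nV_{n-1}\le V_n\le C:=2A/(1-\bar\beta)\qquad(n\ge n_0).$$

*Proof.* Suppose $t_n>0$ and $0\le V_{n-1}\le C$, as holds for $n=n_0$. For small $\varepsilon$,
$$\frac{t_n}{t_{n+1}}=\frac{1+\varepsilon a_n}{1-\varepsilon\beta_nV_{n-1}}\in\Big[1,\ 1+\frac{1-\bar\beta}2\Big].$$
The recursion reads $V_n=a_n+\beta_nV_{n-1}t_n/t_{n+1}$. This gives the lower bound, and also $V_n\le A+\frac{1+\bar\beta}2C=C$. ∎

## 3 Convergence Analysis without Extrapolation

### 3.1 Upper bounds

Let $\bar\beta=0$, and in this subsection allow any proper closed convex $g_1$. Since $-d^n/\alpha_n\in\partial E(u^n)$, we have $E(x^n)-E(u^n)\ge\|d^n\|^2/\alpha_n$. Hence $\lambda_n=1$ and
$$G^{n+1}:=p^n/\alpha_n\in\partial E(x^{n+1}),\qquad \|x^{n+1}-x^*\|\le\|G^{n+1}\|/\mu.$$
If $g_1=0$, we also put $G^0=\nabla f(x^0)$.

**Theorem 1.** *Let Assumption 1 hold with $\bar\beta=0$.*

1. *Under $R_\infty$, for any such $g_1$, we have $\|G^{n+1}\|\le\sqrt\kappa\,2^{-n}\|G^1\|$.*
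2. *Under $R_1$, for any such $g_1$, we have $\|G^{n+2}\|\le(1+\kappa^{-1/2})^{-2}\|G^n\|$ for even $n\ge2$.*
3. *Under $R_m$ with $m<\infty$ and $g_1=0$, for every multiple $n$ of $m+1$,*
$$\|\nabla f(x^n)\|\le2^m\big(1+\kappa^{-1/(2m+1)}\big)^{-3n/4}\|\nabla f(x^0)\|.$$

*Proof.* Once some $G^n$ vanishes, so do all later ones. We may therefore assume that those occurring below are nonzero. Put
$$A_n=\frac{\langle G^n-G^{n+1},G^{n+1}\rangle}{\|G^{n+1}\|^2},\qquad B_n=\frac{\|G^n-G^{n+1}\|^2}{\|G^{n+1}\|^2}\ge A_n^2.$$
Monotonicity of $\partial g_1$ gives
$$\mu\|p^n\|^2\le\langle p^n,q^n\rangle\le\langle p^n,G^n-G^{n+1}\rangle=A_n\|p^n\|^2/\alpha_n.$$
Therefore
$$A_n\ge\mu\alpha_n,\qquad\text{and}\qquad A_n\ge\alpha_n/\alpha_{n+1}\ \text{ if iteration $n$ uses the long quotient.}\tag{3.1}$$
Moreover,
$$\frac{\|G^n\|^2}{\|G^{n+1}\|^2}=1+2A_n+B_n\ge\max\{(1+A_n)^2,\ 1+B_n\}.\tag{3.2}$$

(1) By (3.1), $A_1\cdots A_n\ge\alpha_1/\alpha_{n+1}\ge1/\kappa$. Now use $1+A_j\ge2\sqrt{A_j}$ in (3.2).

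(2) For even $n$, (3.1) gives $A_nA_{n+1}\ge\mu\alpha_n\ge1/\kappa$. Hence $(1+A_n)(1+A_{n+1})\ge(1+\kappa^{-1/2})^2$.

(3) Here $q^n=G^n-G^{n+1}$. If $j$ is a multiple of $m+1$, the short quotient and (3.1) give
$$\alpha_{j+m+1}=\frac{\alpha_{j+m}A_{j+m}}{B_{j+m}}\ge\frac{\mu\alpha_{j+m}^2}{B_{j+m}}\ge\frac{\mu\alpha_j^2}{(A_j\cdots A_{j+m-1})^2B_{j+m}}.$$
Put $s=\kappa^{-1/(2m+1)}$. Since $\mu\alpha_j\ge1/\kappa$,
$$(A_j\cdots A_{j+m-1})^2B_{j+m}\ge s^{2m+1}\alpha_j/\alpha_{j+m+1}.$$
The weighted arithmetic–geometric mean inequality gives $1+a\ge(1+s)(a/s)^{s/(1+s)}$ for $a>0$. Apply it to these $2m+1$ factors in each block and multiply (3.2) over all blocks:
$$\frac{\|G^0\|^2}{\|G^n\|^2}\ge(1+s)^{\frac{2m+1}{m+1}n}\Big(\frac{\alpha_0}{\alpha_n}\Big)^{s/(1+s)}\ge(1+s)^{3n/2}\kappa^{-s}.$$
Finally, $\kappa^s=e^{(2m+1)s\ln(1/s)}\le e^{(2m+1)/e}\le4^m$. ∎

The factor $1/2$ in part 1 is attained by $f=\frac\mu2\|x\|^2$. Thus $\mathcal N=1/\ln2$ under $R_\infty$.

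### 3.2 A matching lower bound

**Theorem 2.** *Let Assumption 1 hold with $\bar\beta=0$ and rule $R_m$, $m<\infty$. For all sufficiently large $\kappa$, some run with $f\in\mathcal F(\mu,L)$ on $\mathbb R^2$ satisfies*
$$\|x^n-x^*\|\ge\tfrac12\exp\big(-5n\kappa^{-1/(2m+1)}\big)\|x^0-x^*\|>0\qquad(n\ge0).$$
*Consequently $\mathcal N=\Theta(\kappa^{1/(2m+1)})$.*

*Proof.* Let $\varepsilon=(10/\kappa)^{1/(2m+1)}$, and put
$$v=(1,0),\qquad g=\big(1+\varepsilon^{m+1},\ \sqrt{\varepsilon-\varepsilon^{2m+2}}\big),\qquad r=\frac{(1+\varepsilon)^m\|g\|^2}{1+\varepsilon^{m+1}}.$$
Then $\|g-v\|^2=\varepsilon$ and $r=1+(m+1)\varepsilon+O(\varepsilon^2)$. Define
$$G^0=rv,\qquad G^j=(1+\varepsilon)^{m-j}g\quad(1\le j\le m),\qquad \alpha_j=\varepsilon^{-j}\quad(0\le j\le m),$$
and extend by $G^{n+m+1}=G^n/r$ and $\alpha_{n+m+1}=\alpha_n$. Put $p^n=\alpha_nG^{n+1}$, $q^n=G^n-G^{n+1}$ and $x^n=\sum_{j\ge n}p^j$.

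For $0\le j<m$ we have $\langle q^j,G^{j+1}\rangle=\varepsilon\|G^{j+1}\|^2$; for $j=0$ this is the definition of $r$. So the long quotient equals $\alpha_j/\varepsilon=\alpha_{j+1}$. For $j=m$ we have $\langle p^m,q^m\rangle=\varepsilon=\|q^m\|^2$, so the short quotient equals $1=\alpha_{m+1}$. It remains to realize $G^n$ as a gradient at $x^n$.

The same identities give $\langle q^l,g\rangle\ge\varepsilon$ for $0\le l\le m$. The product $\langle q^l,v\rangle$ equals $2\varepsilon+O(\varepsilon^2)$ for $l=0$, is at least $\varepsilon$ for $0<l<m$, and equals $\varepsilon^{m+1}$ for $l=m$. Now $p^m=\varepsilon^{-m}v$, while $p^0,\dots,p^{m-1}$ are multiples of $g$ by factors at least $1$. For small $\varepsilon$ and $0\le l,j\le m$, it follows that
$$\langle q^l,p^j\rangle\ge\varepsilon,\qquad\|q^l\|^2\le2\varepsilon,\qquad\|p^j\|\le\varepsilon^{-m}.$$
Hence
$$\langle q^l,p^j\rangle\ge\max\big\{\tfrac12\|q^l\|\|q^j\|,\ \varepsilon^{2m+1}\|p^l\|\|p^j\|\big\}.\tag{3.3}$$
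Increasing either index by $m+1$ divides both sides by $r$, so (3.3) holds for all $l,j\ge0$.

Assign to $x^n$ the value $\varphi_n=\sum_{j\ge n}\frac12\langle G^j+G^{j+1},p^j\rangle$. For $a<b$,
$$D_{ab}=\tfrac12\sum_{a\le j<b}\langle q^j,p^j\rangle+\sum_{a\le j<l<b}\langle q^l,p^j\rangle,$$
and $D_{ba}$ is the same expression with $l<j$ in the second sum. By (3.3), both are at least $\frac14(\sum_{a\le j<b}\|q^j\|)^2$ and at least $\frac12\varepsilon^{2m+1}(\sum_{a\le j<b}\|p^j\|)^2$. Lemma 2 therefore gives $F\in\mathcal F(\varepsilon^{2m+1}/2,5)$ with $\nabla F(x^n)=G^n$.

Lemma 1 applies, and $x^*=0$ because $x^n\to0$ and $G^n\to0$. Proximal steps do not increase $\|x^n\|$, and $x^{n+m+1}=x^n/r$. Thus $\|x^n\|\ge r^{-1-n/(m+1)}\|x^0\|\ge\frac12e^{-2\varepsilon n}\|x^0\|$ for small $\varepsilon$. The upper bound on $\mathcal N$ is Theorem 1(3). ∎

## 4 Convergence Analysis of the Extrapolated Variants

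### 4.1 An upper bound

From now on $g_1=0$.

**Theorem 3.** *Under Assumption 1, for $\bar\beta\in(0,1)$ and any of the rules, every run of either variant satisfies*
$$\varrho\le1-\frac{(1-\bar\beta)^2}{192\,\kappa}.$$
*In particular, $\mathcal N=O(\kappa)$.*

*Proof.* Let $\beta_n,u^n,d^n$ denote the values after a restart, if one occurs. Put
$$\delta_n=\|d^n\|,\quad r_n=\sqrt{\tfrac2\mu\big(f(x^n)-f(x^*)\big)},\quad\theta=\frac{1+\bar\beta}2,\quad\sigma=\frac{\theta-\bar\beta}{\theta+\bar\beta},$$
and $\Psi_n=r_n+\frac\sigma2\delta_{n-1}$ for $n\ge1$. The optimality condition is
$$\alpha_n\nabla f(u^n)=\beta_n(x^n-x^{n-1})-d^n,\qquad\|x^n-x^{n-1}\|\le\delta_{n-1}.\tag{4.1}$$
Since $\alpha_n\ge1/L$, it yields $\|\nabla f(x^n)\|\le L\delta_n+\|\nabla f(u^n)\|\le2L(\delta_n+\delta_{n-1})$. Strong convexity gives $\|x^n-x^*\|\le r_n\le\|\nabla f(x^n)\|/\mu$. Hence
$$\|x^n-x^*\|\le\Psi_n\le3\kappa(\delta_n+\delta_{n-1}).\tag{4.2}$$

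**Case 1:** $\delta_n\ge\theta\delta_{n-1}$. The extrapolation term in (4.1) has norm at most $(\bar\beta/\theta)\delta_n$, so $-\langle\nabla f(u^n),d^n\rangle\ge\sigma\|\nabla f(u^n)\|\delta_n$. Therefore
$$f(x^n)-f(u^n)\ge\sigma\|\nabla f(u^n)\|\delta_n+\tfrac\mu2\delta_n^2,$$
and the unit step is accepted. Since $\|\nabla f(u^n)\|\ge\mu r_{n+1}$, we obtain $r_n\ge r_{n+1}+\sigma\delta_n$. Thus $\Psi_{n+1}\le\Psi_n-\frac\sigma2(\delta_n+\delta_{n-1})$.

**Case 2:** $\delta_n<\theta\delta_{n-1}$. By (2.1), $r_{n+1}\le r_n+\epsilon_n\delta_n$, where $\epsilon_n^2=2\omega/(\mu(n+1))$. Once $\epsilon_n\le\sigma(1-\theta)/4$,
$$\Psi_{n+1}-\Psi_n\le-\Big(\frac{\sigma(1-\theta)}2-\epsilon_n\Big)\delta_{n-1}\le-\frac{\sigma(1-\theta)}8(\delta_n+\delta_{n-1}).$$

In both cases (4.2) gives $\Psi_{n+1}\le\big(1-\frac{\sigma(1-\theta)}{24\kappa}\big)\Psi_n$ for large $n$. Finally, $\sigma(1-\theta)\ge(1-\bar\beta)^2/8$. ∎

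### 4.2 A lower bound for every positive extrapolation cap

Theorem 1 rests on the fact that curvature seen by the BB quotients also reduces the gradient. With extrapolation, $y^n$ can enter a region of high curvature that the iterates avoid. The next example uses this to keep $\alpha_n$ constant.

**Theorem 4.** *Let Assumption 1 hold with $\bar\beta\in(0,1)$ and rule $R_1$. There is $C=C(\bar\beta)$ such that, for all sufficiently large $\kappa$, the two variants have a common run with $f\in\mathcal F(\mu,L)$ on $\mathbb R^2$ satisfying*
$$\|x^n-x^*\|\ge\tfrac12e^{-Cn/\sqrt\kappa}\|x^0-x^*\|>0\qquad(n\ge0).$$

*Proof.* We take $\alpha_n=1$ and $\beta_n=\hat\beta_n$. Note that $\beta_0=\beta_1=0$ and $\beta_n\ge\beta_*:=\min\{\bar\beta,1/4\}$ for $n\ge2$. Throughout, $\varepsilon$ is small in terms of $\bar\beta$.

Define $t_n$ by Lemma 4 with $a_n=1$ and $t_{-1}=t_0=1$. Then $p^n_t=\varepsilon t_{n+1}$ and $1+\varepsilon\le t_n/t_{n+1}\le1+O(\varepsilon)$. Put
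$$k=(40/\beta_*)^2,\qquad\Lambda=\frac{2k^2}{\beta_*\varepsilon},\qquad w_n=\varepsilon^{3/2}t_n,$$
so that $(p_t^n)^2=w_{n+1}^2/\varepsilon$ and $w_{n+1}\le w_n\le2w_{n+1}$. With $s_+=\max\{s,0\}$, let
$$h(t,z)=\tfrac\varepsilon2t^2+\tfrac{1-\varepsilon}2(t-t_1)_+^2+\tfrac k2z^2+\tfrac\Lambda2z_+^2.$$
At each $x^{n+1}$ we prescribe the gradient $p^n$, whose $t$-component equals $\partial_th(x^{n+1})$. For odd $n$ we set $z_n=-w_n/k$. We now choose the remaining $z_n$ and the gradients at the points $y^n$ so that every selected quotient equals $1$.

**Step 1: even $n\ge2$.** We arrange $y_z^n=\pi>0$ and prescribe the gradient $\nabla h(y^n)$. Then $p_z^n=\pi+w_{n+1}/k$ and $q^n=(\varepsilon p_t^n,\ (k+\Lambda)\pi-p^n_z)$. The long quotient equals $1$ exactly when
$$(k+\Lambda)\pi p_z^n=(1-\varepsilon)w_{n+1}^2/\varepsilon+2(p_z^n)^2.$$
At $\pi=0$ the left side is the smaller one. At $\pi=\beta_*w_{n+1}/k$ it is at least $2w_{n+1}^2/\varepsilon$ and is the larger one. Choose a root $\pi_n$ in between. We obtain $y^n_z=\pi_n$ by setting
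$$z_n=\frac{\pi_n-\beta_nw_{n-1}/k}{1+\beta_n}\in[-w_n/k,\,0].$$
Also $|p_z^n|\le2w_n/k$.

**Step 2: odd $n$.** Both $y_z^n$ and $z_{n+1}$ lie in $[-2w_n/k,0]$, so again $|p^n_z|\le2w_n/k$. At $y^n$ prescribe the gradient $p^n+q^n$, where $q_t^n=\varepsilon p_t^n$ and $q_z^n$ is the negative root of
$$(q^n_z)^2-p_z^nq_z^n=(1-\varepsilon)w_{n+1}^2.$$
The $t$-component equals $\partial_th(y^n)$. The equation says $\|q^n\|^2=\langle p^n,q^n\rangle$, so the short quotient equals $1$. The quadratic formula gives $-2w_n\le q_z^n\le w_n/k-w_n/2$, and hence $-3w_n\le p^n_z+q^n_z\le0$.

**Step 3: $n=0$.** Since $y^1=x^1$, we need $p^0=p^1+q^1$. The $t$-components already agree, and we set $z_0=z_1+p_z^1+q_z^1\in[-4w_1,0]$. This affects no later point because $\beta_1=0$. At $x^0$ prescribe the gradient $2p^0$, whose $t$-component equals $\partial_th(x^0)$. Then $q^0=p^0$ and the long quotient equals $1$.

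**Step 4: interpolation.** All prescribed gradients have the form $\nabla h+(0,e)$. For $n\ge1$, the bounds above give $|e|\le5w_n$ at $y^n$ and at $x^{n+1}$. The points $x^0,x^1,x^2,y^2,x^3,y^3,\dots$ have decreasing $t$-coordinates, with
$$y_t^n-t_{n+1}=\varepsilon t_{n+1},\qquad t_n-y^n_t\ge\beta_*\varepsilon t_n\quad(n\ge2).$$
So for $y^n$ and $x^{n+1}$ we may take $r=\beta_*\varepsilon t_n/2$ and $\mu'=\varepsilon$ in (2.4), whose right side is then $5w_n$.

At $x^0$ we have $|e|\le5kw_1$. Both Bregman distances between $x^0$ and any other point of the list are at least $\frac12(t_0-t_1)^2=w_1^2/(2\varepsilon)$, so (2.3) holds there too. Lemma 3 gives $F\in\mathcal F(\varepsilon/4,10(k+\Lambda))$ with the prescribed gradients.

Condition (c) of Lemma 1 is clear for $n=0$. For $n\ge1$,
$$\langle p^n,x^n-x^{n+1}\rangle\ge w_{n+1}^2/\varepsilon-2w_n^2/k^2>0.$$
The condition number of $F$ is at most $C'\varepsilon^{-2}$ with $C'=C'(\bar\beta)$, so we choose $\varepsilon=\sqrt{C'/\kappa}$ and apply Lemma 1. The iterates and their gradients tend to $0$, hence $x^*=0$. Finally, $\|x^n\|\ge t_n\ge(1+O(\varepsilon))^{-n}$ and $\|x^0\|\le2$. ∎

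## 5 A Sharp Lower Bound for pABBDCA$_{\rm er}$

Write $\beta=\bar\beta$ and assume $\beta>1/2$. After a jump of length $1$, a string of very small proximal parameters lets the iterate coast a distance close to $\beta+\beta^2+\dots>1$. One large parameter then produces the next jump, in the opposite direction. The following lemma shows that the BB quotients themselves can generate this pattern. The entry $\alpha_n$ of $p$ in part 2 accounts for a slope of $1$ in the $t$-direction.

**Lemma 5.** *Let $\beta\in(1/2,1)$ and let the rule be $R_1$ or $R_\infty$. There are an integer $N\ge3$, $2N$-periodic sequences $Z_n\in\mathbb R$ and $\alpha_n>0$, and $H\in C^\infty(\mathbb R)$ with $H''>0$ and $H'(z)=z$ for large $|z|$, with the following properties. Put*
$$Y_n=Z_n+\beta(Z_n-Z_{n-1}),\quad P_n=Y_n-Z_{n+1},\quad Q_n=H'(Y_n)-H'(Z_{n+1}),\quad b=(4/\beta)^N.$$

1. *$H'(Z_{n+1})=P_n/\alpha_n$ and $P_nQ_n>0$.*
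2. *The quotient of iteration $n$, evaluated at $p=(\alpha_n,P_n)$ and $q=(0,Q_n)$, equals $\alpha_{n+1}$.*
3. *$|H'(Z_{n+1})(Z_{n+1}-Z_n)|\le4^{N-2}$. Moreover $\alpha_n\le b$, with equality when $N$ divides $n+1$.*

*Proof.* Let $N$ be the least integer with $\beta+\dots+\beta^{N-1}>1$. Then $N\ge3$, and this sum is less than $1+\beta$. For small $\delta>0$ put
$$S_{-1}=1,\qquad S_j=\beta S_{j-1}-4^j\delta\quad(0\le j\le N-2),\qquad\Sigma=S_0+\dots+S_{N-2}.$$
As $\delta\to0$ we have $S_j\to\beta^{j+1}$, so we may assume $0<S_j<1$ for $j\ge0$ and $1<\Sigma<1+S_0$. Define
$$Z_0=\tfrac{1-\Sigma}2,\qquad Z_{j+1}=Z_j+S_j\quad(0\le j\le N-2),\qquad Z_{n+N}=-Z_n.$$
Then $Z_0-Z_{-1}=Z_{N-1}-Z_N=1$. Consequently $P_j=4^j\delta$ for $0\le j\le N-2$, and $P_{N-1}=1+\beta S_{N-2}\in(1,2)$. For small $\delta$,
$$0<Z_N<Z_1<Y_0<Z_2<Y_1<\dots<Z_{N-1}<Y_{N-2}<Y_{N-1}.\tag{5.1}$$

Let $\alpha_n=b$ when $N$ divides $n+1$, and $\alpha_n=\delta$ otherwise. Let $\chi_n=1$ if iteration $n$ uses the long quotient, and $\chi_n=0$ otherwise. Parts 1 and 2 hold if we prescribe
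$$H'(Z_{n+1})=\frac{P_n}{\alpha_n},\qquad H'(Y_n)=\frac{P_n}{\alpha_n}+\frac{P_n^2+\chi_n\alpha_n^2}{\alpha_{n+1}P_n}.$$
These prescriptions are $2N$-periodic. For $0\le j\le N-2$ they give
$$H'(Z_{j+1})=4^j<H'(Y_j)\le3\cdot4^j.$$
They also give $0<H'(Z_N)<1$ and $H'(Y_{N-1})>1/\delta>4^{N-1}$ for small $\delta$. So the prescribed values are positive and strictly increasing along (5.1).

The indices $N\le n<2N$ give the mirror points, and the same bounds hold there with all signs reversed. The finitely many data are thus strictly increasing. They are interpolated by a smooth function $H'$ that has positive derivative and equals the identity outside a compact interval. Part 3 follows from $|Z_{n+1}-Z_n|\le1$. ∎

We now shrink this cycle in proportion to a slowly decreasing coordinate $t$. The descent in $t$ hides the uphill part of the cycle from the line search.

**Theorem 5.** *Let Assumption 1 hold with $\bar\beta\in(1/2,1)$ and rule $R_1$ or $R_\infty$. There is $C=C(\bar\beta)$ such that, for all sufficiently large $\kappa$, some run of* pABBDCA$_{\rm er}$ *with $f\in\mathcal F(\mu,L)$ on $\mathbb R^2$ satisfies*
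$$\|x^n-x^*\|\ge\tfrac12e^{-Cn/\kappa}\|x^0-x^*\|>0\qquad(n\ge0).$$
*Consequently $\mathcal N=\Theta(\kappa)$.*

*Proof.* Take $Z_n,\alpha_n,H$ from Lemma 5. We use a large constant $\Gamma$, fixed in Step 2, and then let $\varepsilon$ be small. All $O(\cdot)$ terms are uniform in $n$.

**Step 1: the base function.** Put $K(\zeta)=H(\zeta)-\zeta^2/2$, so that $K'$ has compact support. Define $W(\tau,z)=\tau^2K(z/\tau)$ for $\tau>0$ and $W=0$ for $\tau\le0$. For $\tau>0$ and $\zeta=z/\tau$,
$$\nabla W=\tau\big(J(\zeta),K'(\zeta)\big),\qquad J(\zeta):=2K(\zeta)-\zeta K'(\zeta).$$
The functions $J$ and $K'$ are bounded, and so are the second derivatives $J-\zeta J'$, $J'$ and $K''$ of $W$. Hence $W$ has a Lipschitz gradient on $\mathbb R^2$. Let
$$h_0(t,z)=\tfrac\varepsilon2t^2+\tfrac12z^2+W(\varepsilon t,z).$$
For $t>0$ and $\zeta=z/(\varepsilon t)$,
$$\nabla h_0=\varepsilon t\,\big(1+\varepsilon J(\zeta),\ H'(\zeta)\big),\qquad\nabla^2h_0=\begin{pmatrix}\varepsilon+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&H''(\zeta)\end{pmatrix}.\tag{5.2}$$
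For $t<0$ the Hessian is $\operatorname{diag}(\varepsilon,1)$. Put $k=\frac12\min H''\in(0,\frac12]$. For small $\varepsilon$, the function $h_0-\frac12(\frac\varepsilon2t^2+kz^2)$ is convex, and $\nabla h_0$ has a Lipschitz constant independent of $\varepsilon$.

**Step 2: the first iterations.** The algorithm starts from rest, so it must be led into the cycle. Fix a positive multiple $M$ of $2N$ such that $\hat\beta_n=\beta$ for $n\ge M$. Recall that $y^0=x^0$ and $y^1=x^1$. Define $x^0,\dots,x^M$, up to a common translation in $t$, by
$$z_n=Z_n\ \ (1\le n\le M),\qquad p_t^n=\alpha_n\Gamma^{M-n}\ \ (1\le n<M),\qquad p^0=\alpha_0\Big(\frac1{\alpha_1}+\frac1{\alpha_2}\Big)p^1.$$
Fix the translation by $y_t^M=1/\varepsilon$. For $0\le n<M$ prescribe the gradients
$$\frac{p^n}{\alpha_n}\ \text{ at }x^{n+1},\qquad\Big(\frac1{\alpha_n}+\frac1{\alpha_{n+1}}\Big)p^n\ \text{ at }y^n.$$
The choice of $p^0$ makes these consistent at $x^1=y^1$. They give $q^n=p^n/\alpha_{n+1}$, so both quotients equal $\alpha_{n+1}$.

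Consider the list
$$x^0,\ x^1,\ x^2,\ y^2,\ x^3,\ \dots,\ y^{M-1},\ x^M,\ y^M,$$
and call its members other than $y^M$ the *initial points*. Along the list the $t$-coordinates decrease, with gaps tending to infinity with $\Gamma$. For large $\Gamma$ the same is true of the prescribed $t$-derivatives, the last of which is $\Gamma$. The $z$-coordinates and the prescribed $z$-derivatives depend on neither $\Gamma$ nor $\varepsilon$. In particular, condition (c) of Lemma 1 holds for $n<M$ when $\Gamma$ is large. For fixed $\Gamma$, (5.2) shows that $\nabla h_0\to(1,H'(z))$ at each listed point as $\varepsilon\to0$.

Let $T(t)$ be a function whose derivative is continuous, vanishes for $t\le1/\varepsilon$, is affine between consecutive listed $t$-coordinates, and is constant for $t\ge t_0$. Choose the values of $T'$ so that $h=h_0+T$ has the prescribed $t$-derivative at every initial point. For large $\Gamma$ and small $\varepsilon$, $T$ is convex and $\nabla h$ has a Lipschitz constant $\ell$ independent of $\varepsilon$.

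As $\varepsilon\to0$, the corrections needed in the $z$-derivatives at the initial points tend to limits independent of $\Gamma$. All later points will have $t\le1/\varepsilon$. So the $t$-interval between an initial point and any other point contains a whole gap of the list. Both Bregman distances between the two points are then at least half the product of that gap and the increase of $T'$ across it. This product tends to infinity with $\Gamma$. We fix $\Gamma$ so large that (2.3) holds at every initial point for all small $\varepsilon$.

**Step 3: the iterations $n\ge M$.** Put $a_n=\alpha_n(1+\varepsilon J(Z_{n+1}))\in[\alpha_n/2,2b]$, and define
$$t_{n+1}=\frac{y^n_t}{1+\varepsilon a_n},\qquad z_{n+1}=\varepsilon t_{n+1}Z_{n+1}.$$
Lemma 4 applies with $n_0=M$ and $A=2b+t_{M-1}-t_M$, which does not depend on $\varepsilon$. It gives $t_n/t_{n+1}=1+O(\varepsilon)$ and $V_n\ge\alpha_n/2+\beta V_{n-1}$. Since $V_{M-1}\ge b/2$ and every $N$-th parameter equals $b$,
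$$V_n\ge\beta^Nb/2=4^N/2\qquad(n\ge M-1).\tag{5.3}$$

Fix $n\ge M$ and write $\tau=\varepsilon t_{n+1}$. Then $z_j=\tau(Z_j+O(\varepsilon))$ for $j=n-1,n,n+1$. By (5.2) and Lemma 5(1),
$$p^n=\tau\big(a_n,\ P_n+O(\varepsilon)\big),\qquad\nabla h(x^{n+1})=\frac\tau{\alpha_n}(a_n,P_n),\qquad\nabla h(y^n)=\tau\big((1,H'(Y_n))+O(\varepsilon)\big).$$
A correction of size $O(\varepsilon\tau)$ in the $z$-derivative at $x^{n+1}$ therefore makes the gradient there equal to $p^n/\alpha_n$. With a correction $e$ at $y^n$ we then have
$$q^n=\tau\big(O(\varepsilon),\ Q_n+O(\varepsilon)+e/\tau\big).$$
The selected quotient is a smooth function of $(p^n/\tau,q^n/\tau)$ near $((\alpha_n,P_n),(0,Q_n))$. At that point its value is $\alpha_{n+1}$ by Lemma 5(2), and its derivative in the last coordinate is $-\alpha_{n+1}/Q_n\neq0$. There are at most $2N$ such base points. By the implicit function theorem, some $e=O(\varepsilon\tau)$ makes the quotient exactly $\alpha_{n+1}$.

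The $t$-coordinates keep decreasing along $x^n,y^n,x^{n+1},y^{n+1}$, with gaps $\beta V_{n-1}\varepsilon t_n$, $a_n\tau$ and $\beta V_n\tau$. Each gap is at least a fixed positive multiple of $\tau$. So (2.4), with $\mu'=\varepsilon/2$, permits corrections of order $\sqrt\varepsilon\,\tau$, while ours are $O(\varepsilon\tau)$. Lemma 3 now gives $F\in\mathcal F(\varepsilon/8,10\ell)$ satisfying conditions (a) and (b) of Lemma 1 for all $n\ge0$.

**Step 4: acceptance and rate.** For $n\ge M$, (5.3) and Lemma 5(3) give
$$\frac{\langle p^n,x^n-x^{n+1}\rangle}{\alpha_n\tau^2}=V_n-H'(Z_{n+1})(Z_{n+1}-Z_n)+O(\varepsilon)\ge\frac{4^N}2-4^{N-2}+O(\varepsilon)>0.$$
This is condition (c). Choose $\varepsilon=80\ell/\kappa$ and apply Lemma 1. By (5.3), the iterates and their gradients tend to $0$, so $x^*=0$. For every $n\ge0$ we have $t_n/t_{n+1}=1+O(\varepsilon)$, and $\|x^0\|\le2t_0$. This proves the lower bound. Theorem 3 gives the matching upper bound. ∎

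**Remark 1.** Theorem 1 applies to the functions and starting data of Theorems 4 and 5. On these same instances, setting $\bar\beta=0$ reduces the iterations per digit to $O(\kappa^{1/3})$ under $R_1$ and to $O(1)$ under $R_\infty$. The objective decreases at every step of our examples, so the lower bounds also hold for the monotone line search with $\omega=0$.

## 6 Conclusion

For smooth strongly convex objectives and parameters as in Assumption 1, implicit BB steps do escape the global Lipschitz bound. The alternating rule has exact order $\kappa^{1/3}$, and rarer short steps lower the exponent further. The extrapolation of [1] raises the order to at least $\kappa^{1/2}$, and to exactly $\kappa$ for the restart variant with $\bar\beta>1/2$. For the safeguarded variant, and for the restart variant with $0<\bar\beta\le1/2$, we have only placed the order between $\kappa^{1/2}$ and $\kappa$.

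These are worst-case counts of iterations with exact proximal solves. They measure the parameter rule and ignore the growing cost of a solve as $\alpha_n$ increases. They do not contradict the gains observed in [1] on particular problems.
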